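# The Communication Cost of Locally Private Distribution Shift Estimation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Small linear sketches can estimate the total variation distance between two data sets spread over many clients. We show that they cannot stay small when each client must protect its own records by local differential privacy. Consider $m$ clients, two snapshots of $N$ items from a large universe, a privacy parameter $\varepsilon\le1$, and an additive error $\alpha$ between $1/(\varepsilon^4m)$ and a small constant. For all sufficiently large $N$, the communication required is
$$\exp\Big(\Theta\big((m/(\varepsilon^2\alpha^2))^{1/3}\big)\Big)\ \text{bits},$$
up to a polylog$(N)$ factor in the upper bound. The lower bound allows unlimited interaction, and approximate privacy with $\delta\le\varepsilon/(200mN)$. The upper bound is a one-round linear sketch.

We also classify the symmetric distances that are sums over items. If pure locally private protocols with poly$(m,\log N)$ bits approximate such a distance within a factor $\kappa$, up to a polynomially sublinear additive slack, then it is within a factor $\kappa$ of a multiple of squared Euclidean distance.

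## 1 INTRODUCTION

A federation that trains models on its members' data needs to know how far that data has drifted. Cormode and Ting [7] formalize this as estimating the total variation distance $D_{\rm TV}$ between two snapshots. They name three simultaneous difficulties: the data is Large, Distributed and Private. Their linear sketch handles the first two. For the third, each client can perturb its histogram before sketching it. They observe that the resulting error may be constant when a client's items are mostly distinct, and they recommend distributed noise under secure aggregation.

This leaves a basic question open. Can a better sketch, or a conversation of several rounds, meet all three requirements without secure aggregation?

There are reasons to expect so. For frequency and mean estimation, privacy and compression can be had together for the price of the more demanding of the two [6]. Local privacy also does not prevent accurate shift estimation, provided there is enough data.

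As a running example, take $m$ hospitals comparing this year's case descriptions with last year's. Common descriptions are easy to handle, since their counts exceed the noise. Much of the mass, however, may lie on rare descriptions, each seen once by a few hospitals. Without privacy, the hospitals could agree on a small random sample of descriptions and report those counts. With privacy, every count carries the noise of $m$ hospitals, and the sample must be enormous. We prove that no other use of communication does much better.

### 1.1 Technical overview and contributions

The main tool compares an arbitrary private protocol with *randomized response*, in which each client reports a noisy copy of one bit. Suppose two distributions for "which clients hold this item" have the same marginals, and are at distance $\tau$ after randomized response. A hybrid argument bounds the advantage of a protocol on $d$ items by $d\tau$. This says nothing when data is plentiful. We show that, up to polynomial factors, $d$ can be replaced by the number of bits sent.

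Write $\Gamma=(m/(\varepsilon^2\alpha^2))^{1/3}$. The contributions are as follows.

- **A general lower bound.** Theorem 4.3 gives the comparison above for fully interactive protocols. For any bounded per-item statistic of clients' sets, it implies that sampling followed by randomized response is optimal up to a polynomial and a constant factor in the error (Corollary 4.4).
- **Tight bounds for total variation.** For $\varepsilon\le1$, $1/(\varepsilon^4m)\le\alpha\le\alpha_0$, small $\delta$ and large $N$, error $\alpha$ needs $e^{\Omega(\Gamma)}$ bits (Theorem 4.8). A linear sketch of $e^{O(\Gamma)}\,\mathrm{polylog}\,N$ bits attains it (Theorem 5.3). At fixed $\varepsilon$, even telling nearly identical snapshots from nearly disjoint ones takes $e^{\Omega(m^{1/3})}$ bits (Theorem 4.9).
- **A classification.** Among symmetric distances that are sums over items, efficient pure locally private protocols achieve only what a noisy $L_2$ sketch achieves (Theorem 4.11).

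The results are worst-case and asymptotic, and constants are not optimized. They do not conflict with the privacy theorem or the experiments of [7].

## 2 RELATED WORK

**Sketches.** Without privacy, the $L_2$ and $L_1$ distances have small linear sketches [1, 14]. Guha, Indyk and McGregor [11] showed that sketchable decomposable distances must be nearly shift invariant, and Braverman and Ostrovsky [4] classified monotone frequency sums. The non-private steps of our classification use reductions of the same kind. Our sketch uses subsampling by levels, as in Indyk and Woodruff [15].

**Privacy and communication.** When each user holds one record, non-interactive local protocols can be compressed to very short messages [3, 10]. For clients with many records, McGregor et al. [18] related two-party privacy to information cost, and Huang et al. [13] studied multiparty frequency estimation. Hehir, Ting and Cormode [12] merge private distinct-count sketches, with an error that grows with the number merged. Epasto, Lyu and Manurangsi [9] showed that user-level privacy can force large memory on a central streaming algorithm.

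**Lower bound techniques.** Kairouz, Oh and Viswanath [17] proved that randomized response dominates every pure private protocol on one-bit inputs. Lemma 4.1 strengthens this by a factor proportional to the information revealed. We combine it with the conditional information method of Bar-Yossef et al. [2]. Moment matching, familiar from property estimation [21], has given error bounds for locally private protocols with one item per user [5, 16].

The exponent $m^{1/3}$ is known from noisy population recovery [8, 20], where the mechanism is fixed to be randomized response and the resource is samples. We borrow from that work the use of duality and of generating functions on a short arc. The new elements here are the transfer to the communication of arbitrary protocols, the tight dependence on $\alpha$ for $D_{\rm TV}$, and the classification.

## 3 PRELIMINARIES

### 3.1 Distances

Client $j\in[m]$ holds two histograms over a finite universe $\mathcal U$. Summing over clients gives the *snapshots* $p,q\in\mathbb N^{\mathcal U}$, where $\mathbb N$ includes 0. If each has $N$ items, then
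$$D_{\rm TV}=\frac{\|p-q\|_1}{2N}=1-\frac1N\sum_i\min(p_i,q_i).\tag{1}$$
A protocol has *error* $\alpha$ if, on every such input, its output is within $\alpha$ of $D_{\rm TV}$ with probability at least $2/3$. Mutual information is measured in nats.

### 3.2 Federated computation model

**Definition 3.1 (Protocol).** Clients write bits on a public board. Each bit depends on the writer's data and private coins, the public coins, and the board. The public coins and the board form the *transcript* $\Pi$, which determines who writes next and what is output. The *communication* $B$ is the maximum total number of bits written.

Hash functions and the server's coins count as public coins. Clients share no secret that is hidden from the server.

### 3.3 Privacy

**Definition 3.2 (Item-level local privacy).** A protocol is $(\varepsilon,\delta)$-*private* if
$$\Pr[\Pi(x)\in E]\le e^{\varepsilon}\Pr[\Pi(x')\in E]+\delta$$
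for all events $E$ and all inputs $x,x'$ that differ by one occurrence of one item at one client. When $\delta=0$ we call it $\varepsilon$-*private*.

Write $\chi(y)=2y-1$ for a bit $y$, and $\rho_\varepsilon=\tanh(\varepsilon/2)$. *Randomized response* $\mathrm{RR}_\varepsilon$ maps $y\in\{0,1\}^m$ to independent signs $s_j$ with $\mathsf E s_j=\rho_\varepsilon\chi(y_j)$. For distributions $\mu_0,\mu_1$ on $\{0,1\}^m$, let $\tau_\varepsilon(\mu_0,\mu_1)$ be the total variation distance between their images under $\mathrm{RR}_\varepsilon$.

### 3.4 Known bounds

**Fact 3.3 ([2]).** The following hold for randomized protocols without privacy.

(a) Given $m\ge2$ subsets of $[d]$, deciding whether they are pairwise disjoint, or have one common element and are otherwise disjoint, takes $\Omega(d/m^2)$ bits.

(b) Given $x,y\in\{0,\dots,t\}^d$ held by two parties, deciding between $\|x-y\|_\infty\le1$ and $\|x-y\|_\infty\ge t$ takes $\Omega(d/t^2)$ bits.

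**Fact 3.4 (Paturi [19]).** If $1\le k\le M/2$, a polynomial within $1/3$ of $\mathbb 1(a=k)$ on $\{0,\dots,M\}$ has degree $\Omega(\sqrt{kM})$.

## 4 COMMUNICATION LOWER BOUNDS

### 4.1 High-level overview

Section 4.2 bounds a protocol's advantage on one item by the information it reveals about that item. Section 4.3 sums over items, using the fact that the total information is at most $B$. Section 4.4 shows that matching moments make $\tau$ very small. Sections 4.5 and 4.6 apply these tools to total variation and to general distances.

### 4.2 A single item

Suppose client $j$ holds one bit $y_j$. The probability of a transcript is a product of one factor per client, so
$$\Pr[\Pi=t\mid y]=w_t\prod_j\big(1+u_{tj}\chi(y_j)\big),\qquad |u_{tj}|\le1.\tag{2}$$
For a uniform input $Y$, $w_t$ is the probability of $t$. Given $t$, the signs $\chi(Y_j)$ are independent with means $u_{tj}$. If the protocol is $\varepsilon$-private, then $|u_{tj}|\le\rho_\varepsilon$.

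**Lemma 4.1.** *Let $\Pi$ satisfy (2) with all $|u_{tj}|\le\rho=\rho_\varepsilon$. Let $\mu_0,\mu_1$ have the same one-bit marginals. Then the laws of $\Pi$ under $\mu_0$ and $\mu_1$ are at total variation distance at most*
$$\tau_\varepsilon(\mu_0,\mu_1)\cdot\min\{1,\ m\,I(Y;\Pi)/\rho^2\},$$
*where $Y$ is uniform.*

*Proof.* The multilinear polynomial $\sum_tw_t\prod_j(1+u_{tj}z_j)$ equals 1 on $\{\pm1\}^m$, and hence everywhere. Put $x_j=u_{tj}s_j/\rho\in[-1,1]$. Then $w_t\prod_j(1+x_j)$ is a Markov kernel from $s$ to $t$, and composing it with $\mathrm{RR}_\varepsilon$ gives (2). This proves the first bound, which is that of [17].

Let $\nu$ be the difference between the images of $\mu_1$ and $\mu_0$ under $\mathrm{RR}_\varepsilon$. It annihilates affine functions of $s$, so
$$\Pr_{\mu_1}[t]-\Pr_{\mu_0}[t]=w_t\sum_s\nu(s)R_t(s),\qquad R_t(s)=\prod_j(1+x_j)-1-\sum_jx_j.$$
Let $x^+$ and $x^-$ be the sums of the positive and negative parts of the $x_j$. Then $\prod_j(1+x_j)\ge(1+x^+)(1-x^-)$, and so
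$$R_t(s)\ge-x^+x^-\ge-\tfrac14\|x\|_1^2\ge-\frac{m\|u_t\|_2^2}{4\rho^2}.$$

The multilinear identity also gives $\sum_tw_tR_t(s)=0$ for every $s$. The mean of $|R_t(s)|$ is therefore twice the mean of its negative part:
$$\sum_tw_t|R_t(s)|\le\frac m{2\rho^2}\sum_tw_t\|u_t\|_2^2\le\frac m{\rho^2}I(Y;\Pi).$$
The last step is Pinsker's inequality for each bit. Summing against $\frac12|\nu(s)|$ finishes the proof. □

**Lemma 4.2.** *Let $\Pi$ be the transcript of an $(\varepsilon,\delta)$-private protocol on bits. It has a post-processing $\Pi'$ that satisfies (2) with all $|u_{tj}|\le\rho_{2\varepsilon}$, and such that $\Pr[\Pi'\ne\Pi]\le2m\delta/(1-e^{-\varepsilon})$ on every input.*

*Proof.* Let $\rho=\rho_{2\varepsilon}$. Read the transcript bit by bit, tracking the posterior means $u_j$ under a uniform input. A bit from client $j$ changes only $u_j$, to one of two values $u^-\le u_j\le u^+$. If both lie in $(-\rho,\rho)$, copy the bit.

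Otherwise clip the two values to $[-\rho,\rho]$, and let $\bar u$ take the clipped values with mean $u_j$. It can be coupled with the new posterior mean $u$ so that $\mathsf E[u\mid\bar u]=\bar u$. Draw $\bar u$ from its conditional law given the bit.

- If $|\bar u|<\rho$, then $\bar u$ is an endpoint $u^\pm$, so it determines the bit. Copy the bit and continue.
- If $|\bar u|=\rho$, record $\bar u$ and stop.

In both cases the posterior is a product distribution whose $j$th mean is $\bar u$. Thus $\Pi'$ has the required form.

Consider the event of stopping with $u_j=\rho$. Its probability is exactly $e^{2\varepsilon}$ times larger when $y_j=1$ than when $y_j=0$. By $(\varepsilon,\delta)$-privacy, both probabilities are at most $\delta/(1-e^{-\varepsilon})$. The same holds for $-\rho$, and we sum over the $2m$ events. □

### 4.3 Many items

Now each client holds a subset of $[d]$. Let $X_i\in\{0,1\}^m$ record which clients hold item $i$, and let $U$ be the uniform distribution on $\{0,1\}^m$.

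**Theorem 4.3.** *Let $\mu_0,\mu_1$ have the same one-bit marginals, and let $0<\gamma<1$. Under hypothesis $b\in\{0,1\}$, draw $X_1,\dots,X_d$ independently from $(1-\gamma)\mu_b+\gamma U$. For an $\varepsilon$-private protocol with communication $B$, the two acceptance probabilities differ by at most*
$$\tau_\varepsilon(\mu_0,\mu_1)\cdot\min\Big\{d,\ \frac{mB}{\gamma\rho_\varepsilon^2}\Big\}.$$
*For an $(\varepsilon,\delta)$-private protocol, this holds with $\tau_{2\varepsilon},\rho_{2\varepsilon}$ and an added term $4dm\delta/(1-e^{-\varepsilon})$.*

*Proof.* Let $F(\theta)$ be the acceptance probability when $\mu_b$ is replaced by $(1-\theta)\mu_0+\theta\mu_1$. By the product rule,
$$F'(\theta)=(1-\gamma)\sum_i\big(\Pr[\text{accept}\mid X_i\sim\mu_1]-\Pr[\text{accept}\mid X_i\sim\mu_0]\big),$$
where the other items keep their distribution at $\theta$.

Give item $i$ the label $T_i=*$ if it was drawn from the uniform component, and $T_i=X_i$ otherwise. Given the labels $T_{-i}$, all bits of the other items are independent. Clients can therefore generate them with private coins, which leaves a private protocol on the single item $i$.

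For $\delta=0$, Lemma 4.1 bounds the $i$th term in absolute value by $\tau_\varepsilon\min\{1,mI_i/\rho_\varepsilon^2\}$, where $I_i=I(X_i;\Pi\mid T_{-i},T_i=*)$. The $X_i$ are independent given $T$, and the public coins are independent of the input. Hence
$$\gamma\sum_iI_i=\sum_iI(X_i;\Pi\mid T)\le I(X;\Pi\mid T)\le B.$$
Integrating over $\theta\in[0,1]$ proves the claim.

For $\delta>0$, first apply Lemma 4.2 to each single-item protocol. This does not increase $I_i$, and it changes each term by at most $4m\delta/(1-e^{-\varepsilon})$. □

The theorem applies to any statistic $\frac1d\sum_ig(X_i)$ with $g:\{0,1\}^m\to[0,1]$. For $0<\alpha<1$, let $\Lambda$ be the least value of $\max|h|$ over functions $h$ with $|\mathsf E\,h(\mathrm{RR}_\varepsilon(y))-g(y)|\le\alpha$ for all $y$.

**Corollary 4.4.** *Suppose $\Lambda>4/\rho_\varepsilon$ and $d$ is sufficiently large. An $\varepsilon$-private protocol can estimate the statistic within $2\alpha$ using $O(m\Lambda^2/\alpha^2)$ bits. Estimating it within $\alpha/4$ takes $\Omega(\rho_\varepsilon^3\Lambda/m)$ bits.*

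*Proof.* For the upper bound, publicly sample $O(\Lambda^2/\alpha^2)$ distinct items, apply randomized response, and average $h$.

For the lower bound, put $\Lambda'=\rho_\varepsilon\Lambda/4$. Suppose $g$ were within $\alpha$ of $\mathsf E\,h(\mathrm{RR}_\varepsilon(\cdot))+\ell$, with $|h|\le\Lambda'$ and $\ell$ affine. Then $|\ell|\le\Lambda'+2$, so $\ell$ has an unbiased estimator bounded by $(\Lambda'+2)/\rho_\varepsilon$. This gives $\Lambda\le\Lambda/2+2/\rho_\varepsilon$, which is false.

By separation, some signed measure $\sigma$ with $\|\sigma\|_1=1$ annihilates affine functions and satisfies
$$\langle\sigma,g\rangle>\alpha+\Lambda'\|\mathrm{RR}_\varepsilon\sigma\|_1.$$
Take $\mu_1=2\sigma_+$ and $\mu_0=2\sigma_-$. Their means of $g$ differ by more than $2\alpha$, and $\tau_\varepsilon\le1/\Lambda'$. Apply Theorem 4.3 with $\gamma=1/2$. □

### 4.4 Moments under randomized response

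Take two groups of $n$ clients. A distribution $\pi$ on pairs $(a,b)$ defines a distribution on bit strings: draw $(a,b)$, then give the item to $a$ random clients of the first group and $b$ random clients of the second. A single group is the case $b=0$.

**Lemma 4.5.** *Let $\pi_0,\pi_1$ be supported on $a+b\le M\le n$. Suppose they agree on all polynomials of degree less than $K$, where $2\le K\le n$. Then the corresponding $\mu_0,\mu_1$ have the same one-bit marginals, and*
$$\tau_\varepsilon(\mu_0,\mu_1)\le(n+1)\Big(\frac{2e\sinh(\varepsilon/2)\,M}{\sqrt{nK}}\Big)^K.$$

*Proof.* The marginals agree because the means do. By symmetry, it suffices to compare the numbers of positive responses in the two groups.

Let $f=(1-\rho_\varepsilon)/2$, $G(z)=1-f+fz$ and $\psi(z)=(f+(1-f)z)/G(z)$. The difference of the two generating functions is
$$G(z)^nG(z')^nS(\psi(z),\psi(z')),\qquad S(x,x')=\sum_{a,b}(\pi_1-\pi_0)(a,b)\,x^ax'^b.\tag{3}$$
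For $|z|=1$, direct calculation gives $|\psi(z)|=1$ and
$$|G(z)|^{-2}=1+\frac{|\psi(z)-1|^2}{4\sinh^2(\varepsilon/2)}.$$
Since $(1+v)^n\ge\binom nKv^K$ for $v\ge0$, we get
$$|G(z)|^n\,|\psi(z)-1|^K\le\binom nK^{-1/2}\big(2\sinh(\varepsilon/2)\big)^K.$$

Next, expand $x^ax'^b$ along the segment from $(1,1)$ to a point with $|x|=|x'|=1$. The Taylor terms of order below $K$ are polynomials in $(a,b)$ of degree below $K$, so they cancel in $S$. Both coordinates stay in the closed unit disc along the segment, so the remainder gives
$$|S(x,x')|\le2\binom MK\max(|x-1|,|x'-1|)^K.$$

Thus (3) is at most $2\binom MK\binom nK^{-1/2}(2\sinh(\varepsilon/2))^K$ in modulus when $|z|=|z'|=1$. It has $(n+1)^2$ coefficients, so by Parseval their $L_1$ norm is at most $n+1$ times this bound. Finally use $\binom MK\le(eM/K)^K$ and $\binom nK\ge(n/K)^K$. □

### 4.5 Total variation distance

#### 4.5.1 The hard inputs

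We use one group of $m$ clients. Given distributions $\pi_0,\pi_1$ on counts, draw $X_1,\dots,X_d$ as in Theorem 4.3. The count $p_i$ is the number of ones in $X_i$. The second snapshot is fixed, with $q_i=L$ for all $i\in[d]$, where $dL\le N$.

A dummy item $\bot$ brings both sizes to $N$. We set $q_\bot=N-dL$. Each client has a quota of $\lfloor N/m\rfloor$ or $\lceil N/m\rceil$, with the quotas summing to $N$. A client whose share of $p$ is below its quota tops it up with copies of $\bot$.

**Lemma 4.6.** *Let $\varepsilon\le1$, $\delta\le\varepsilon/(200mN)$ and $2\le K\le m$. Let $\pi_0,\pi_1$ be supported on $\{0,\dots,M\}$ with $M\le\min\{m,\sqrt{mK}/(40\varepsilon)\}$, and let their moments below $K$ agree. If an $(\varepsilon,\delta)$-private protocol distinguishes the two inputs with advantage $1/5$, then*
$$\min\Big\{d,\ \frac{4mB}{\gamma\varepsilon^2}\Big\}\ge\frac{2^K}{10(m+1)}.$$

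*Proof.* Changing one bit changes at most two occurrences at one client. The induced protocol on sets is therefore $(2\varepsilon,4\delta)$-private. In Theorem 4.3 the added term is at most $1/10$, and $\rho_{4\varepsilon}\ge\varepsilon/2$. Since $2e\sinh(2\varepsilon)\le20\varepsilon$, Lemma 4.5 gives $\tau_{4\varepsilon}\le(m+1)2^{-K}$. □

#### 4.5.2 Dependence on the accuracy

**Lemma 4.7.** *There is a constant $c_0>0$ with the following property. Let $L\ge12$ be even, $M\ge2L$ and $2\le K\le c_0\sqrt{LM}$. Then there are distributions $\pi_0,\pi_1$ on $\{0,\dots,M\}$, with equal moments below $K$ and mean at most $L$, such that*
$$\mathsf E_{\pi_1}|a-L|-\mathsf E_{\pi_0}|a-L|\ge1/60.$$

*Proof.* Suppose a polynomial $P$ of degree below $K$ is within $(1+a/L)/60$ of $|a-L|$ on $\{0,\dots,M\}$. Consider the polynomial
$$Q(a)=\frac L2+\frac{L(P(a)-P(0))}{2a}.$$
At integers $L/2\le a\le M$, it is within $1/24$ of $g(a)=L(a-L)_+/a$.

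The second difference $g(a+1)-2g(a)+g(a-1)$ is $0$ for $a<L$, is $L/(L+1)$ at $a=L$, and is at most $2/L$ in absolute value for $a>L$. So the second difference of $Q$ is within $1/6+2/L\le1/3$ of $\mathbb 1(a=L)$ for $L/2<a<M$. After a shift, this contradicts Fact 3.4 if $c_0$ is small.

By duality, some signed measure $\sigma$ annihilates the polynomials of degree below $K$ and satisfies
$$\sum_a|\sigma(a)|(1+a/L)=1,\qquad\sum_a\sigma(a)|a-L|\ge1/60.$$
Its positive and negative parts have equal mass. Complete them to distributions $\pi_1$ and $\pi_0$ by adding the same mass at 0. □

**Theorem 4.8.** *There are constants $c,\alpha_0>0$ such that the following holds. Let $\varepsilon\le1$, $1/(\varepsilon^4m)\le\alpha\le\alpha_0$, $|\mathcal U|\ge N\ge m^4$ and $\delta\le\varepsilon/(200mN)$. If an $(\varepsilon,\delta)$-private protocol estimates $D_{\rm TV}$ with error $\alpha$, then $B\ge e^{c\Gamma}$ and $N\ge e^{c\Gamma}$. This holds even if $q$ is public.*

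*Proof.* The range of $\alpha$ gives $1/\alpha\le\Gamma\le\varepsilon^2m$. For a small constant $c_1$, set
$$L=2\Big\lfloor\frac{c_1}{2\alpha}\Big\rfloor,\qquad K=\lfloor c_1\Gamma\rfloor,\qquad M=\Big\lfloor\frac{\sqrt{mK}}{40\varepsilon}\Big\rfloor\le m.$$
We choose $\alpha_0$ after $c_1$, so that all three are large. Up to rounding, $M=\sqrt{c_1}\,\alpha\Gamma^2/40$. Hence $L/M$ and $K^2/(LM)$ are both $O(\sqrt{c_1})$, and Lemma 4.7 applies.

Take $\gamma=1/m$ and $d=\lfloor N/(4L)\rfloor$. A count has mean at most $2L$, so a client holds at most $N/(2m)$ items in expectation before padding. By a Chernoff bound, with probability at least $0.99$ no client exceeds its quota. In that case
$$2N\,D_{\rm TV}=\sum_{i\le d}|p_i-L|+\Big|\sum_{i\le d}p_i-dL\Big|.$$

Each of the two sums over $i$ has standard deviation at most $m\sqrt d\le\alpha N/\sqrt{4L}$. The second has the same mean under both hypotheses. The means of the first differ by at least $d/120$, which exceeds $8\alpha N$ when $c_1$ is small. So with probability at least $0.95$, $D_{\rm TV}$ is within $\alpha/2$ of a value determined by the hypothesis, and the two values are at least $4\alpha$ apart.

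Thresholding the estimate therefore has advantage at least $1/5$, and Lemma 4.6 applies. Its factors polynomial in $m/\varepsilon$ are absorbed by $2^{K/2}$, because $\Gamma\ge(m/\varepsilon^2)^{1/3}\alpha_0^{-2/3}$. □

For fixed $\varepsilon$, the bound grows from $e^{\Omega(m^{1/3})}$ at constant error to $e^{\Omega(m)}$ at error of order $1/m$.

#### 4.5.3 Nearly identical versus nearly disjoint

**Theorem 4.9.** *Fix $\varepsilon\le1$ and $0<\eta<1/2$. Let $m$ be large, $|\mathcal U|\ge N\ge m^4$ and $\delta\le\varepsilon/(200mN)$. An $(\varepsilon,\delta)$-private protocol that distinguishes $D_{\rm TV}\le\eta$ from $D_{\rm TV}\ge1-\eta$ with probability $2/3$ has $B\ge e^{\Omega(m^{1/3})}$.*

*Proof.* Put $\theta=\eta/5$, $T=\lceil1/\theta\rceil$, $K=\lfloor c_2m^{1/3}\rfloor$ and $M=\lfloor\sqrt{mK}/(40\varepsilon)\rfloor$. A small enough $c_2$ makes $4TK^2/(M-1)\le\theta$.

Let $P$ have degree below $K$ and satisfy $|P(a)|\le a$ on $\{0,\dots,M\}$. Then $R(a)=P(a)/a$ is a polynomial bounded by 1 at the integers of $[1,M]$. With $D=\max_{[1,M]}|R'|$, Markov's inequality for polynomials gives $D\le2K^2(1+D/2)/(M-1)$. Hence $D\le\theta/T$, and $|P(1)-P(T)/T|\le\theta$.

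By Hahn–Banach, there is a signed measure $\sigma$ on $\{1,\dots,M\}$ with $\sum_aa|\sigma(a)|\le\theta$ that represents $P\mapsto P(1)-P(T)/T$ on the polynomials of degree below $K$ vanishing at 0. Write $\mathbf e_a$ for a unit mass at $a$. Complete the measures
$$\frac{\mathbf e_1+\sigma_-}{1+\theta}\qquad\text{and}\qquad\frac{\mathbf e_T/T+\sigma_+}{1+\theta}$$
to distributions $\pi_0$ and $\pi_1$ by adding mass at 0. Their moments below $K$ agree, and their mean is at most 1.

Take $L=1$, $\gamma=\theta/m$ and $d=\lfloor(1-\theta)N\rfloor$. With probability $1-o(1)$, no quota is exceeded, and the overlap $\sum_i\min(p_i,q_i)$ is at least $(1-4\theta)N$ under hypothesis 0 and at most $5\theta N$ under hypothesis 1. Apply (1) and Lemma 4.6. □

Hellinger distance and Jensen–Shannon divergence tend to 0 as $D_{\rm TV}\to0$, and to their maxima as $D_{\rm TV}\to1$. The bound therefore holds for them too, at any fixed additive error below half their range.

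### 4.6 Which distances can be estimated efficiently?

The hospitals might respond by choosing another distance. Let $\phi:\mathbb N^2\to[0,\infty)$ be symmetric with $\phi(a,a)=0$, and put $D_\phi=\sum_i\phi(p_i,q_i)$.

**Definition 4.10.** Fix $\varepsilon>0$ and $\kappa\ge1$. We call $D_\phi$ $\kappa$-*tractable* if there is an integer $k\ge1$ with the following property. For all $m,N\ge2$ and every universe, there is an $\varepsilon$-private protocol with $B\le(m\log_2N)^k$. On snapshots of at most $N$ items, with probability $2/3$ its output lies in
$$[D_\phi-\beta,\ \kappa D_\phi+\beta],\qquad\beta=2^{m^k}N^{1-1/k}.$$

The slack $\beta$ is generous: the protocol may need exponentially much data in $m$ before it is useful.

**Theorem 4.11.** *If $D_\phi$ is $\kappa$-tractable, then for some $c\ge0$,*
$$\phi(a,b)\le c\,(a-b)^2\le\kappa\,\phi(a,b)\qquad\text{for all }a,b.$$
*Conversely, this condition makes $D_\phi$ $\kappa'$-tractable for every $\kappa'>\kappa$.*

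*Proof.* For the converse, use a constant number of random-sign counters [1], with each client adding two-sided geometric noise to each counter. This estimates $\|p-q\|_2^2$ with any fixed relative error and additive error $O(m)$, using $O(m\log(mN))$ bits.

Now assume tractability. Replacing each item by $(2^{m^k}N)^k$ distinct copies and rescaling reduces the slack to 1, while the communication stays poly$(m,\log N)$. The resulting protocol need not be private. We use it in Steps 1 and 3.

*Step 1: $\phi$ grows polynomially.* Let $m=a+b\ge2$. In Fact 3.3(a), let $a$ clients contribute their sets to $p$ and the others to $q$. Disjoint sets give $D_\phi\le d\,\phi(1,0)$, and a common element gives $D_\phi\ge\phi(a,b)$. For a suitable $d=\mathrm{poly}(m)$, the protocol is too short to separate these cases. So $\phi(a,b)\le\kappa d\,\phi(1,0)+2=O(m^{k'})$, where $k'$ depends only on $k$.

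*Step 2: $\phi$ is close to a polynomial.* Fix an integer $K>2(k'+3+k(k+2))$. We claim that for every $M$, some polynomial $P$ of degree below $K$ satisfies $\phi\le P\le\kappa\phi$ on $a+b\le M$.

If not, Farkas' lemma gives distributions $\pi_0,\pi_1$ on that set with equal moments below $K$ and $\mathsf E_{\pi_1}\phi>\kappa\,\mathsf E_{\pi_0}\phi$. Use two groups of $m/2$ clients, one for each snapshot. Take $\gamma=m^{-k'-1}$, $d=2^{m^{k+1}}$ and $N=md$, and let $m\to\infty$.

By Step 1, $D_\phi/d$ tends in probability to $\mathsf E_{\pi_b}\phi$ under hypothesis $b$. Also $\beta/d\to0$. The original private protocol thus has advantage at least $1/3-o(1)$. But Theorem 4.3 and Lemma 4.5 bound its advantage by
$$O\big(m^{1-K/2}\cdot m^{k'+2}\cdot m^{k(k+2)}\big)=o(1).$$
This proves the claim.

For $M\ge K$, the sets of feasible polynomials are compact and nested. So one $P$ works on all of $\mathbb N^2$, and by averaging we may take it to be symmetric.

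*Step 3: $P$ is a multiple of $(a-b)^2$.* Suppose $t\mapsto P(t+u,t)$ is nonconstant for some $u\in\mathbb N$. Being nonnegative on $\mathbb N$, it grows at least linearly. Given two subsets of $[d]$, let one client hold counts $(t,t)$ on the first, and another hold $(u,0)$ on the second. Disjoint sets give $D_\phi\le d\,\phi(u,0)$, and intersecting sets give $D_\phi\ge P(t+u,t)/\kappa$. For a suitable $t=O(d)$, this solves disjointness with polylog$(d)$ bits, contrary to Fact 3.3(a).

Hence $P(a,b)=g(a-b)$ for an even polynomial $g$ that vanishes at 0 and is nonnegative on the integers. If $\deg g\ge4$, apply Fact 3.3(b) with $d=t^3$. Its two cases give $D_\phi=O(t^3)$ and $D_\phi=\Omega(t^4)$. The protocol separates them with polylog$(t)$ bits, contrary to the bound $\Omega(t)$. So $g(u)=cu^2$. □

## 5 A MATCHING SKETCH

We now give a linear sketch that matches Theorem 4.8. Section 5.1 removes the bias that noise causes in one pair of counters. Section 5.2 reduces the whole input to a bounded number of such pairs. Throughout, $\varepsilon\le1$ and $1/(\varepsilon^4m)\le\alpha\le1$.

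Let $\mathrm{Geo}(\varepsilon')$ be the law on $\mathbb Z$ proportional to $e^{-\varepsilon'|k|}$. Its characteristic function is $(1+v|1-e^{i\omega}|^2)^{-1}$ and its variance is $2v$, for some $v\le1/\varepsilon'^2$.

### 5.1 Estimator for one pair of counters

The server sees $y=a+Z$, where $a\in\mathbb N$ and $Z$ is a sum of $m$ independent $\mathrm{Geo}(\varepsilon/2)$ variables. Let $u_a\in\ell_2(\mathbb N)$ be the indicator of $\{0,\dots,a-1\}$, so that $\langle u_a,u_b\rangle=\min(a,b)$. We estimate $u_a$ by ridge regression.

Let $\mathcal C:\ell_2(\mathbb N)\to\ell_2(\mathbb Z)$ be convolution with the law of $Z$, and put $v_y(k)=\mathbb 1(k<y)-\Pr[k<Z]$. Then $\mathsf Ev_y=\mathcal Cu_a$, and
$$\mathsf E\|v_y-\mathsf Ev_y\|^2=\sum_k\Pr[Z\le k]\Pr[Z>k]\le\mathsf E|Z|\le3\sqrt m/\varepsilon.$$
For a large constant $C_1$, set $K=C_1\Gamma$ and $\lambda=e^{-2K-8\Gamma}$, and define
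$$\hat u(y)=(\mathcal C^*\mathcal C+\lambda)^{-1}\mathcal C^*v_y,\qquad H=\lambda(\mathcal C^*\mathcal C+\lambda)^{-1}.$$
Then $0\preceq H\preceq I$ and $\mathsf E\hat u=u_a-Hu_a$. The operator applied to $v_y$ has norm at most $1/(2\sqrt\lambda)$, so
$$\mathsf E\|\hat u-\mathsf E\hat u\|^2\le s:=\sqrt m/(\varepsilon\lambda).$$

**Lemma 5.1.** *For every $a\in\mathbb N$, $\langle u_a,Hu_a\rangle\le\alpha a/100$.*

*Proof.* Assume $a\ge1$. Identify a sequence in $\ell_2(\mathbb N)$ with its power series. Put $f=Hu_a$, so that
$$E:=\langle u_a,f\rangle=\|f\|^2+\|\mathcal Cf\|^2/\lambda.$$

Let $\zeta=\varepsilon\sqrt{\Gamma/m}=1/(\alpha\Gamma)\le1$. On the arc $|\omega|\le\zeta$, the characteristic function of $Z$ is at least $e^{-4\Gamma}$. Following Carleman's classical method of continuation from an arc, let $W$ be the outer function with modulus $e^{-K}$ on this arc and 1 on the rest of the unit circle. Thus $|W(x)|=e^{-Kh(x)}$, where
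$$h(x)=\frac1{2\pi}\int_{-\zeta}^{\zeta}\frac{1-|x|^2}{|e^{i\omega}-x|^2}\,d\omega.$$

The function $g=f/W$ is analytic in the disc, and Parseval's identity and the choice of $\lambda$ give $\|g\|^2\le E$. Put $V=W/(1-x)$. Then $E=\sum_{k<a}f_k$ is the coefficient of $x^{a-1}$ in $gV$. By Cauchy–Schwarz, with $r=1-1/(2a)$,
$$E\le\sum_{k<a}|V_k|^2\le\frac4{2\pi}\int_{-\pi}^{\pi}|V(re^{i\omega})|^2\,d\omega.\tag{4}$$

We bound $h$ on the circle $|x|=r$ in two cases.

- If $|1-x|\ge\zeta/4$, the whole arc is within $5|1-x|$ of $x$. So $h(x)\ge\zeta(1-r)/(25\pi|1-x|^2)$.
- Otherwise the arc contains the subarc of half-length $1-r$ centered at $x/r$, which is within $2(1-r)$ of $x$. So $h(x)\ge1/(4\pi)$.

Since $|W|^2\le1/(2Kh)$, in both cases
$$|V(x)|^2\le\frac{25\pi}{2K\zeta(1-r)}+\frac{2\pi}{K|1-x|^2}.$$
The mean of $|1-x|^{-2}$ on this circle is $1/(1-r^2)$. Hence (4) is at most $368a/(K\zeta)=368\alpha a/C_1$. □

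**Corollary 5.2.** *Let $y,y'$ be independent noisy versions of $a,b$, and let $A\ge1$ be an integer. Then $\hat\phi_0=\sum_{k<A}\hat u(y)_k\hat u(y')_k$ estimates $\min(a,b,A)$ with bias at most $0.03\,\alpha\sqrt{ab}$ and variance at most $s(a+b)+s^2$.*

*Proof.* Let $J_A$ be the projection onto the first $A$ coordinates, so that $J_Au_b=u_{\min(b,A)}$. The bias is
$$-\langle Hu_a,J_Au_b\rangle-\langle J_Au_a,Hu_b\rangle+\langle J_AHu_a,J_AHu_b\rangle.$$
By Cauchy–Schwarz, $H^2\preceq H$ and Lemma 5.1, each term is at most $\alpha\sqrt{ab}/100$ in absolute value. The variance bound follows from independence, $\|\mathsf E\hat u(y)\|^2\le a$ and $\|\mathsf E\hat u(y')\|^2\le b$. □

### 5.2 The full sketch

Set
$$J=\lceil\log_2N\rceil,\quad\theta=\frac{\alpha}{100J},\quad t_1=\lceil\theta^{-4}\rceil,\quad A=\Big\lceil\frac{3\sqrt m\,Jt_1}{\varepsilon\theta^2}\Big\rceil,\quad t_0=\Big\lceil\frac{4(A+s^2)}{\theta^4}\Big\rceil.$$
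We cut the overlap in (1) into levels. Level 0 has $A_0=1$ and $\phi_0=\min(a,b,A)$. There is a level $j\ge1$ whenever $A_j=2^{j-1}A\le N$, with
$$\phi_j=\min(a,b,2A_j)-\min(a,b,A_j).$$
There are at most $J$ such levels, and $\sum_j\phi_j=\min(a,b)$ for $a,b\le N$. Put $r_j=\theta A_j/N$.

**Algorithm 1: Locally private shift sketch**

1. *Public hashing.* Level 0 has $t_0$ disjoint buckets. Independently of other items, an item falls in each one with probability $r_0$, and otherwise in none. Each level $j\ge1$ has $t_1$ independent buckets, each containing every item independently with probability $r_j$.
2. *Clients.* For each bucket and snapshot, count the local occurrences. Add $\mathrm{Geo}(\varepsilon/2)$ noise at level 0 and $\mathrm{Geo}(\varepsilon/(2Jt_1))$ noise elsewhere. Send the counters modulo $N^3$.
3. *Server.* Add the sketches, taking residues of least absolute value. Apply $\hat\phi_0$ to each counter pair at level 0, and $\phi_j$ to each pair at level $j\ge1$. Let $S_j$ be the average at level $j$, divided by $\theta A_j$. Return $1-\sum_jS_j$.

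**Theorem 5.3.** *There is a constant $C$ such that, for $\varepsilon\le1$, $1/(\varepsilon^4m)\le\alpha\le1$ and $N\ge e^{C\Gamma}$, Algorithm 1 estimates $D_{\rm TV}$ with error $\alpha$. It is $\varepsilon$-private for every choice of hash functions, and each client sends $e^{O(\Gamma)}\,\mathrm{polylog}\,N$ bits.*

*Proof.* One occurrence affects at most one counter at level 0 and at most $Jt_1$ others. This gives privacy.

Since $m$, $1/\varepsilon$ and $1/\alpha$ are polynomial in $\Gamma$, there are $e^{O(\Gamma)}\,\mathrm{polylog}\,N$ counters. For large $C$, this number and the mean absolute noise in each counter are at most $N$. So $t_0r_0\le1$, as Step 1 requires. Also, the modular reduction changes a summed counter with total probability $O(1/N)$.

*Collisions.* For $x=(a,b)$ write $|x|=a+b$. We claim that for $x,x'\in\mathbb N^2$,
$$|\phi_j(x+x')-\phi_j(x)-\phi_j(x')|\le|x||x'|/A_j.$$
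Assume $|x'|\le|x|$. If $|x|<A_j$, all three terms vanish. Otherwise $\phi_j(x+x')-\phi_j(x)$ and $\phi_j(x')$ both lie in $[0,|x'|]$. This proves the claim.

Adding items one at a time, collisions change the value of a bucket by at most $r_j^2(2N)^2/(2A_j)$ in expectation. So if $\phi_j$ is applied to noiseless counters, $S_j$ estimates $\frac1N\sum_i\phi_j(p_i,q_i)$ with bias at most $2\theta$.

*Levels $j\ge1$.* Each normalized bucket value lies in $[0,1/\theta]$, so sampling contributes standard deviation at most $\theta$. The total noise in a counter has mean absolute value at most $\theta^2A$, and $\phi_j$ is 1-Lipschitz in each argument. Noise therefore contributes at most $2\theta$. The expected absolute error of $S_j$ is at most $5\theta$.

*Level 0.* Item $i$ is sampled with probability $t_0r_0$. Dropping it changes the noiseless sum over buckets by at most $\min(p_i+q_i,A)$. By the Efron–Stein inequality, that sum has variance at most $2t_0\theta A$. This contributes at most $\theta$ to the error of $S_0$.

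A bucket has expected load $2\theta$. By Corollary 5.2, the bias of $\hat\phi_0$ contributes at most $0.03\alpha$ in expectation. Its variance contributes at most $\sqrt{t_0(2\theta s+s^2)}/(t_0\theta)\le\theta$.

The total expected error is at most $5J\theta+4\theta+0.03\alpha\le0.12\alpha$. Markov's inequality completes the proof. □

### 5.3 Privacy and security variants

**Secure aggregation.** Geometric noise is infinitely divisible. Under secure aggregation, honest clients can each add a share, so that every summed counter carries one geometric variable. The characteristic function at level 0 is then at least $\varepsilon^2/17$ everywhere. Hence $H\preceq(289\lambda/\varepsilon^4)I$, and Lemma 5.1 holds with $\lambda=\Theta(\alpha\varepsilon^4)$.

The proof of Theorem 5.3, with $m=1$ in the noise bounds, now gives poly$(\log N/(\alpha\varepsilon))$ bits per client, once $N$ exceeds a fixed polynomial in $1/(\alpha\varepsilon)$. Secure aggregation therefore removes the exponential cost.

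**Larger $\delta$.** Some restriction on $\delta$ is necessary under Definition 3.2, which averages over the public coins. Suppose we omit the noise at level 0, set $s=0$, and apply $\phi_0$ directly. An item reaches that level with probability poly$(m,\log N,1/\alpha,1/\varepsilon)/N$. The sketch then has polynomial size and is private with this value of $\delta$.

## 6 CONCLUDING REMARKS

In the local model with small $\delta$, worst-case shift estimation cannot combine short messages, many clients and privacy. For total variation, the price is $e^{\Theta(\Gamma)}$ bits in the parameter range studied, up to logarithmic factors, and interaction improves at most the constant in the exponent. Among symmetric distances that sum over items, only those comparable to squared Euclidean distance are tractable. This gives a formal basis for the preference for distributed noise expressed in [7].

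Several questions remain. The constant in the exponent is undetermined, and we have not analyzed the server's running time. The classification does not cover distances that couple different items, such as Wasserstein distances. It is also open whether the lower bound survives much larger $\delta$ when privacy must hold for every value of the public coins and only one round is allowed.
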